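# Robust Koopman-based control beyond the quadratic error margin with a semidefinite program of polynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based controllers with stability guarantees are designed for a bilinear surrogate whose error obeys a finite-gain bound. All designs that combine smooth feedback with a quadratic Lyapunov function share one ceiling on the admissible gain. For single-input, discrete-time surrogates, we pass this ceiling with a semidefinite program of fixed degree, whose size is polynomial in the lifted dimension. The program contains the linear matrix inequality (LMI) of Strässer, Berberich and Allgöwer as a special case. Suppose that this LMI has a margin-optimal solution with rank defect at most three and no closed-loop pole at zero. Then degree three tolerates a strictly larger error whenever any causal controller does. On a three-state class of fast-sampled, weakly actuated oscillators, degree five is within a factor four of the best causal controller. On the same class, the LMI and all static feedback laws differentiable at the origin lose an unbounded factor.

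## 1. Introduction

Lifting a nonlinear system with the Koopman operator yields a bilinear model that can be estimated from data. A finite dictionary and finite data leave an error, and a guarantee for the true system requires a controller that tolerates it. The largest tolerable error therefore determines how accurate the model has to be.

Strässer et al. (2023a) bound the error by a multiple of the lifted state and derive an LMI for robust local stabilization. Later work adds gain scheduling (Strässer et al., 2023b), certified error bounds (Strässer et al., 2024a), and rational controllers found by sum-of-squares (SOS) optimization (Strässer et al., 2024b; Xie et al., 2026). Strässer et al. (2025) give an overview. However, no smooth feedback with a Lyapunov function quadratic in the lifted state tolerates more error near the origin than the original LMI (Lemma 2).

Non-quadratic Lyapunov functions are known to be less conservative (Blanchini, 1995), and nonlinear feedback can outperform linear feedback (Blanchini and Megretski, 1999). Polynomial Lyapunov functions make robust analysis exact as their degree grows (Chesi, 2011). Convex synthesis is possible over a chosen polyhedral template or partition (Legat et al., 2021; Villanueva et al., 2025; Houska et al., 2026). These methods gain accuracy by enlarging the problem.

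In this paper, we show what a single convex problem of polynomial size can gain. We replace the two linear maps in the LMI by polynomial maps on the unit sphere of co-states. The design is jointly convex in all unknowns and is never worse than the LMI (Theorem 4). Under a regularity and a rank condition, degree three improves on the LMI unless no controller does (Theorem 7). Degree five improves on it by an unbounded factor with only three states (Theorem 8).

The use of co-states follows the conjugate Lyapunov functions of Goebel et al. (2006). Matrix SOS constraints (Scherer and Hol, 2006) and moment relaxations (Lasserre, 2001) are standard tools.

*Outline:* Section 2 introduces the surrogate and its error margins. Section 3 presents the design, and Section 4 compares it with the LMI. Section 5 contains an example, and Section 6 concludes.

*Notation:* The unit sphere of $\mathbb R^N$ is $\mathbb S$, the standard basis vectors are $e_j$, and $\|\cdot\|$ is the Euclidean norm. For a polynomial $w$, $|w|_1$ is the sum of the absolute values of its coefficients. Blocks implied by symmetry are written as $\star$. Positive constants $c,C$ in proofs may change from line to line.

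## 2. Bilinear surrogates and their error margins

### 2.1 Problem setting

Consider $x_{k+1}=f(x_k)+g(x_k)u_k$ with scalar input. A lifting $z=\Phi(x)\in\mathbb R^N$ gives
$$z_{k+1}=Az_k+u_k(B_0+B_1z_k)+\varepsilon_k ,\tag{1}$$
where $A$, $B_0\neq0$ and $B_1$ are estimated from data. Let
$$\mathcal Z=\Big\{z\ \Big|\ \begin{bmatrix}z\\1\end{bmatrix}^\top\Pi\begin{bmatrix}z\\1\end{bmatrix}\ge0\Big\},\qquad \Pi=\begin{bmatrix}Q_z&S_z\\\star&R_z\end{bmatrix},\qquad \Pi^{-1}=\begin{bmatrix}\tilde Q_z&\tilde S_z\\\star&\tilde R_z\end{bmatrix},$$
with $Q_z\prec0$ and $R_z>0$. Then $\tilde Q_z\prec0$.

**Assumption 1.** The error satisfies $\|\varepsilon_k\|\le L\|z_k\|$ whenever $z_k\in\mathcal Z$.

The main theorem of Strässer et al. (2023a) requires $P\succ0$, $y\in\mathbb R^N$ and $\tau>0$ with
$$\begin{bmatrix}P+B_1\tilde Q_zB_1^\top-\tau I&-B_1\tilde S_z&0&AP+B_0y^\top\\\star&\tilde R_z&0&y^\top\\\star&\star&\tau I&LP\\\star&\star&\star&P\end{bmatrix}\succ0.\tag{2}$$
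It concludes that $u=y^\top P^{-1}z$ stabilizes (1) on each sublevel set of $z^\top P^{-1}z$ contained in $\mathcal Z$. For every $\mathcal Z$, inequality (2) implies
$$\begin{bmatrix}P-\tau I&0&AP+B_0y^\top\\\star&\tau I&LP\\\star&\star&P\end{bmatrix}\succ0.\tag{3}$$
Let $L_{\rm LMI}$ be the supremum of all $L$ for which (3) is feasible. We write $A_K=A+B_0K^\top$.

### 2.2 Limits on the tolerable error

A causal controller $u_k=\mu_k(z_0,\dots,z_k)$ *tolerates* $L$ if the following holds for each $\delta>0$. All solutions of (1) with $\|\varepsilon_k\|\le L\|z_k\|$ that start sufficiently close to the origin remain in the $\delta$-ball and converge to zero. Let $L_\star$ be the supremum of all gains tolerated by some causal controller. We call a static feedback *smooth* if it vanishes at the origin and is differentiable there.

**Lemma 1.** Let a controller tolerate $L'>L$. For small $z_0$, it drives every solution of $z_{k+1}=Az_k+B_0u_k+\varepsilon_k$ with $\|\varepsilon_k\|\le L\|z_k\|$ to zero. If it is smooth with gradient $K$, then all solutions of $z_{k+1}=A_Kz_k+\varepsilon_k$ with such errors converge to zero.

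*Proof.* Since $B_0\ne0$, the inputs along solutions of (1) that remain in a small $\delta$-ball are $O(\delta)$. Hence $\|u_kB_1z_k\|\le(L'-L)\|z_k\|$ for small $\delta$. By induction, each solution of the linear system solves (1) with the admissible error $\varepsilon_k-u_kB_1z_k$. In the smooth case, we also absorb $B_0(\mu(z)-K^\top z)=o(\|z\|)$ into the error and then rescale $z_0$. ∎

The next lemma collects standard small-gain facts (cf. Khargonekar et al., 1990).

**Lemma 2.**

(a) We have $L\le L_{\rm LMI}$ if (3) holds non-strictly with $\tau>0$. The same is true if a smooth feedback makes some $z^\top P^{-1}z$, $P\succ0$, non-increasing near the origin for all errors of gain $L>0$.

(b) If $v\in\mathbb C^N$, $B_0^\top v=0$ and $|\zeta|=1$, then $L_{\rm LMI}\|v\|\le\|(\zeta I-A^\top)v\|$.

*Proof.* (a) Put $K=P^{-1}y$. By Schur complements, (3) holds strictly (non-strictly) if and only if
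$$z^\top P^{-1}z-(A_Kz+\varepsilon)^\top P^{-1}(A_Kz+\varepsilon)-\tau^{-1}(L^2\|z\|^2-\|\varepsilon\|^2)$$
is positive definite (semidefinite). Semidefiniteness at $(L,\tau)$ implies definiteness at $(\vartheta L,\vartheta\tau)$ for $0<\vartheta<1$. For a smooth feedback with gradient $K$, scaling $(z,\varepsilon)$ to zero and applying the S-lemma gives semidefiniteness for some multiplier $\tau^{-1}\geq0$. Taking $z=0$ shows that the multiplier is positive.

(b) Let $L\rho=(\zeta I-A^\top)v$. The Hermitian form of (3) at $(v,\rho,-\zeta v)$ equals $\tau(\|\rho\|^2-\|v\|^2)$. ∎

Part (a) also limits such designs under the bound $\|\varepsilon\|\le L\|z\|+c_u|u|$, since this bound admits more errors.

## 3. Controller design with polynomial co-state maps

### 3.1 The design condition

Let $p,q\in\mathbb S$ and $\omega=(\eta,\sigma,\rho,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^N\times\mathbb R$. Put $\bar p=\xi p$ and $\bar q=\eta q$. A *linear form of degree $j$* is a linear function of $\omega$ whose coefficients are polynomials in $(p,q)$ of degree at most $j$.

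We write $\mathcal F\succeq_d\mathcal G$ if, for $p,q\in\mathbb S$, the difference $\mathcal F-\mathcal G$ is a sum of squares of linear forms of degree $d$. Every inequality between constant quadratic forms in $(\bar q,\sigma,\rho,\bar p)$ holds in the sense of $\succeq_1$. Note that $\xi^2=\|\bar p\|^2$ and $\eta^2=\|\bar q\|^2$.

Fix $d\ge1$. The unknowns are polynomials $Z(p)\in\mathbb R^N$ and $Y(p),\tau(p)\in\mathbb R$ of degree at most $d$. With $h(p)=p^\top Z(p)$, define
$$\begin{aligned}\mathcal S&=\eta^2h(q)+\xi^2h(p)-2\xi\bar q^\top\big(AZ(p)+B_0Y(p)\big)-2L\xi\rho^\top Z(p)+\tau(p)(\|\rho\|^2-\eta^2),\\
\mathcal T&=\begin{bmatrix}B_1^\top\bar q\\-\sigma\end{bmatrix}^\top\Pi^{-1}\begin{bmatrix}B_1^\top\bar q\\-\sigma\end{bmatrix}-2\sigma\xi Y(p).\end{aligned}$$
The design condition is
$$\mathcal S+\mathcal T\succeq_d\gamma\|\omega\|^2\quad\text{for some }\gamma>0.\tag{4}$$
This is a semidefinite program (SDP) whose Gram matrix has dimension at most $(N+3)\binom{2N+d}{d}$. We say that (4) holds *pointwise* if it holds with $\ge$ in place of $\succeq_d$.

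**Lemma 3.**

(a) Let $\ell,m$ be linear forms of degrees $i,j\le d$, and let $w(p,q)$ be a polynomial of degree at most $2d-i-j$. Then $\pm2w\ell m\preceq_d|w|_1(c\ell^2+m^2/c)$ for all $c>0$.

(b) Suppose that
$$\mathcal S\succeq_d\gamma(\eta^2+\|\rho\|^2+\xi^2)\quad\text{for some }\gamma>0.\tag{5}$$
Then (4) is feasible when $\mathcal Z$ is a sufficiently small ball. The same holds for the pointwise versions.

*Proof.* (a) For a monomial $w_1$, the function $1-w_1^2$ is a sum of squares of polynomials of degree $\deg w_1$. This follows by expanding a suitable product $1=\|p\|^{2a}\|q\|^{2b}$. By linearity and scaling, it suffices to treat $c=1$ and a monomial $w=w_1w_2$ with $\deg w_1\le d-i$ and $\deg w_2\le d-j$. Then
$$\ell^2+m^2\mp2w\ell m=(w_1\ell\mp w_2m)^2+(1-w_1^2)\ell^2+(1-w_2^2)m^2 .$$

(b) For the ball of radius $\nu$, we have $\Pi^{-1}=\operatorname{diag}(-I,\nu^{-2})$. With the unknowns $(Z,Y,\tau)/\nu$, the left side of (4) multiplied by $\nu$ is
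$$\mathcal S-\nu\|B_1^\top\bar q\|^2+\sigma^2/\nu-2\sigma\xi Y.$$
By (a), $2\sigma\xi Y\preceq_d\sigma^2/(2\nu)+2\nu|Y|_1^2\xi^2$. The claim follows for small $\nu$. ∎

### 3.2 The controller

Let $\mathcal P$ be the space of functions on $\mathbb R\times\mathbb S$ spanned by $\xi^jw(p)$ with $j\le2$ and $\deg w\le2d$. Let $\mathcal M$ be the set of linear functionals $E$ on $\mathcal P$ such that $E[1]=1$ and $E[(w_0+\xi w_1)^2]\ge0$ for all polynomials $w_0,w_1$ of degree at most $d$. This set is described by an LMI and contains all point evaluations. Define
$$V(z)=\min\{E[\xi^2h]\mid E\in\mathcal M,\ E[\xi Z]=z\},\qquad \mu(z)=E_z[\xi Y],\tag{6}$$
where $E_z$ is any minimizer. Evaluating the controller is thus an SDP of polynomial size as well.

**Theorem 4.** Suppose Assumption 1 and (4) hold. Then $V$ is convex, positive definite and homogeneous of degree two. The controller $u=\mu(z)$ exponentially stabilizes (1) on every set $\mathcal Z_{\rm RoA}=\{z\mid V(z)\le c\}\subseteq\mathcal Z$.

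Every solution of (2) gives a solution of (4) for each $d\ge1$, with $V(z)=z^\top P^{-1}z$ and $\mu(z)=y^\top P^{-1}z$.

*Proof.* We first show that (6) is well defined. Setting $\eta,\sigma,\rho$ to zero in (4) gives $h\ge\gamma$ and $E[\xi^2h]\ge\gamma E[\xi^2]$ on $\mathcal M$. Since $p^\top Z(p)>0$ for all $p$, the vectors $Z(p)$ span $\mathbb R^N$. Hence a convex combination of point evaluations is feasible in (6).

For monomials $w$ of degree at most $d$, the proof of Lemma 3(a) gives $E[w^2]\le1$ and $E[\xi^2w^2]\le E[\xi^2]$. By the Cauchy–Schwarz inequality, the objective has compact sublevel sets, so the minimum is attained. For the same reason,
$$\|z\|^2+\mu(z)^2\le C\,E_z[\xi^2].\tag{7}$$
Thus $V$ is positive definite. It is convex because $\mathcal M$ is convex, and homogeneous because $\xi$ can be rescaled. In particular, $V(0)=0$ and $\mu(0)=0$.

Now let $0\ne z\in\mathcal Z$ have the successor $z_+$. Let $2\bar q=2\eta q$, with $\eta\ge0$, be a subgradient of $V$ at $z_+$. The point evaluation at $(\eta,q)$ gives
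$$\eta^2h(q)\ge V(\eta Z(q))\ge V(z_+)+2\bar q^\top(\eta Z(q)-z_+).$$
Therefore
$$V(z_+)\le2\bar q^\top z_+-\eta^2h(q).\tag{8}$$

Choose $\rho=\eta z/\|z\|$ and $\sigma=\bar q^\top B_1z$. The term with $\tau$ then vanishes, and $L\rho^\top z\ge\bar q^\top\varepsilon$.

The first term of $\mathcal T$ is non-positive. Indeed, it equals $v^\top\Pi v$ for $v=\Pi^{-1}(B_1^\top\bar q,-\sigma)$, and $v$ is $\Pi$-orthogonal to $(z,1)$. If it were positive, $\Pi$ would be positive semidefinite on the plane spanned by these two vectors. This contradicts $Q_z\prec0$.

Applying $E_z$ to (4), with $(\eta,\sigma,\rho,q)$ fixed, now gives
$$\eta^2h(q)+V(z)-2\bar q^\top z_+\ge\gamma E_z[\xi^2].$$
With (7) and (8), we obtain $V(z_+)\le V(z)-\gamma\|z\|^2/C$. This proves invariance of $\mathcal Z_{\rm RoA}$ and exponential decay.

Finally, take $Z=Pp$, $Y=y^\top p$ and constant $\tau$. Then $\mathcal S+\mathcal T$ is the quadratic form of (2) at $(\bar q,\sigma,\rho,-\bar p)$, so (4) holds. The constraint in (6) reads $E[\bar p]=P^{-1}z$, which determines $\mu$. Positivity of $E$ on squares gives $E[\bar p^\top P\bar p]\ge z^\top P^{-1}z$, with equality for a point evaluation. ∎

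**Corollary 5.** In addition, let $\Phi$ be continuous with $\Phi(0)=0$ and $\|x\|\le C\|\Phi(x)\|$. Then $u=\mu(\Phi(x))$ asymptotically stabilizes the nonlinear system for all $x_0$ with $\Phi(x_0)\in\mathcal Z_{\rm RoA}$.

*Proof.* Theorem 4 gives $\|x_k\|\le C'\vartheta^k\|\Phi(x_0)\|$ for some $\vartheta<1$. ∎

## 4. Improvement over the quadratic margin

Let $L_d$ be the supremum of all $L$ for which (4) is feasible for some $\mathcal Z$. Lemma 3(b) and Theorem 4 give $L_{\rm LMI}\le L_d\le L_\star$.

### 4.1 Strict improvement at degree three

**Assumption 2.** For $L=L_{\rm LMI}>0$ and $\tau=1$, inequality (3) holds non-strictly for some $y$ and some $P\succ I$.

**Remark 6.** For $\tau=1$, (3) implies $I\prec P\prec L^{-2}I$ and bounds $y$. Hence a non-strict solution at $L_{\rm LMI}>0$ always exists. It satisfies $P-I\succeq A_KPA_K^\top$ with $K=P^{-1}y$. Assumption 2 therefore holds whenever some such margin-optimal solution has no closed-loop pole at zero.

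For the solution in Assumption 2, put $F=(P-I)^{-1}A_KP$ and $D=I-A_K^\top F-L^2P$. Define
$$g_1(p)=L^2\|Pp\|^2-\|Fp\|^2,\qquad g_2(p)=(B_0^\top Fp)^2+\|Dp\|^2,$$
and the quartic forms $\varphi_j(p)=g_1(F^jp)^2+g_2(F^jp)^2$ for $j\ge0$.

**Theorem 7.** Under Assumption 2, the following are equivalent.

(i) $L_\star>L_{\rm LMI}$.

(ii) The forms $\varphi_j$ have no common zero on $\mathbb S$.

(iii) For some $L>L_{\rm LMI}$ and some $\mathcal Z$, condition (4) holds pointwise with $d=3$.

If the matrix in (3) has rank defect at most three at this solution, they are also equivalent to

(iv) $L_3>L_{\rm LMI}$.

*Proof.* Clearly, (iv) implies (iii). The proof of Theorem 4 applies to the pointwise condition if $\mathcal M$ is replaced by its subset of functionals that are non-negative on all non-negative members of $\mathcal P$. Hence (iii) implies (i). From now on, $L=L_{\rm LMI}$.

*(i) implies (ii).* Let $p_0$ be a common zero and $p_k=F^kp_0$. Then
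$$B_0^\top p_{k+1}=0,\qquad p_k=A^\top p_{k+1}+L^2Pp_k,\qquad\|p_{k+1}\|=L\|Pp_k\|.$$
Multiplying $(P-I)p_{k+1}=A_KPp_k$ by $p_{k+1}^\top$ and using these relations gives $p_{k+1}^\top Pp_{k+1}=p_k^\top Pp_k$. Thus the $p_k$ are bounded and non-zero. The error
$$\varepsilon_k=L^2\,\frac{p_k^\top Pz_k}{\|p_{k+1}\|^2}\,p_{k+1}$$
has gain at most $L$. It keeps $p_k^\top z_k$ constant along $z_{k+1}=Az_k+B_0u_k+\varepsilon_k$ for every input. Lemma 1 gives $L_\star\le L$.

*(ii) implies (iii) and, under the rank condition, (iv).* We perturb the quadratic solution, in the spirit of the strict Lyapunov constructions of Malisoff and Mazenc (2009).

Let $\mathcal S_0$ be $\mathcal S$ for $(Z,Y,\tau)=(Pp,y^\top p,1)$. It is the positive semidefinite form of (3) at $(\bar q,\rho,-\bar p)$. Its kernel is given by $\ell=0$, where
$$\ell=(\bar q-F\bar p,\ \rho-LP\bar p,\ D\bar p).$$
Hence $\mathcal S_0\succeq_1c\|\ell\|^2$, and the rank defect equals $\dim\ker D$. We write $\equiv$ for equality up to terms $w\ell_i\xi$ with $\deg w\le5$ and $w\ell_i\ell_j$ with $\deg w\le4$.

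Let $g(p)=p^\top\Omega p$ be any quadratic form, and put $\Delta=\bar q-F\bar p$. Expansion shows
$$\xi g(Fp)-\eta(q^\top Fp)g(q)=q^\top\Omega\big((q^\top\Delta)Fp-(q^\top Fp)\Delta\big)-\Delta^\top\Omega Fp .$$
The right side is linear in $\Delta$ with coefficients of degree at most three. Multiplying by $\xi g(Fp)$, we find
$$\|\xi g(Fp)\,q-\eta g(q)\,Fp\|^2\equiv\eta^2g(q)^2\|Fp\|^2-\xi^2g(Fp)^2 .$$
Put $\vartheta=1/(2+2\|F\|^2)$. Taking $g=g_1\circ F^j$ and $g=g_2\circ F^j$ gives
$$\eta^2\varphi_j(q)\succeq_3 2\vartheta\,\xi^2\varphi_{j+1}(p)\quad\text{up to }\equiv.\tag{9}$$

By (ii) and compactness, there are $m$ and $\delta>0$ such that $\hat\varphi=\sum_{j=0}^m\vartheta^j\varphi_j\ge2\delta$ on $\mathbb S$. Let $\varphi=\sum_{j=0}^{m-1}\vartheta^j\varphi_j$. Let $\mathcal S_1$ be $\mathcal S$ for
$$Z_1=\tfrac14\nabla\varphi,\qquad Y_1=K^\top Z_1-(B_0^\top Fp)\,g_2,\qquad\tau_1=2g_1 .$$
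We have $p^\top Z_1=\varphi$, and $\bar p-A_K^\top\bar q-L\rho$ is a linear function of $\ell$. Therefore
$$\mathcal S_1\equiv\eta^2\varphi(q)-\xi^2\varphi(p)+2\xi^2\varphi_0(p).$$
By (9), up to $\equiv$,
$$\mathcal S_1\succeq_3\xi^2(2\hat\varphi-\varphi)\succeq_3\xi^2\hat\varphi .$$

Pointwise, the right side is at least $2\delta\xi^2$. If $\dim\ker D\le3$, this bound also holds in the sense of $\succeq_3$, up to $\equiv$. To see this, let $\tilde p$ be the orthogonal projection of $p$ onto $\ker D$. Since $\xi(p-\tilde p)$ is a linear function of $\ell$,
$$\xi^2\big(\hat\varphi(p)-2\delta\|p\|^4\big)\equiv\xi^2\big(\hat\varphi(\tilde p)-2\delta\|\tilde p\|^4\big).$$
A non-negative quartic form in at most three variables is a sum of squares of quadratic forms (Hilbert, 1888), which proves the bound.

By Lemma 3(a), the sum of the terms omitted under $\equiv$ is $\succeq_3-\delta\xi^2-C\|\ell\|^2$. Hence
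$$\mathcal S_0+\nu\mathcal S_1\ge(c-\nu C)\|\ell\|^2+\nu\delta\xi^2$$
pointwise, and in the sense of $\succeq_3$ under the rank condition. For small $\nu>0$, the right side is positive definite in $(\bar q,\rho,\bar p)$. This gives the corresponding version of (5). By Lemma 3(a), it survives a small increase of $L$. Lemma 3(b) completes the proof. ∎

### 4.2 Unbounded improvement at degree five

Next, we consider an undamped oscillator that is sampled fast and coupled weakly to an actuator state:
$$A=\begin{bmatrix}e^{\alpha J}&\beta b\\0&0\end{bmatrix},\qquad B_0=e_3 .\tag{10}$$
Here $J\in\mathbb R^{2\times2}$ satisfies $J^2=-I$, $b\in\mathbb R^2$ is a unit vector, and $B_1$ is arbitrary. An orthogonal change of the first two coordinates preserves all margins. We may therefore assume
$$J=\begin{bmatrix}0&-M\\1/M&0\end{bmatrix},\qquad M\ge1,\qquad b_1\ge0 .$$

**Theorem 8.** For each $J$ and $b$, there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and $0<\beta\le\alpha^4$,
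$$\beta/4\le L_5\le L_\star\le\beta .$$
If $b=e_1$, then also $L_{\rm LMI}<\beta/M$. Hence $L_5/L_{\rm LMI}$ is unbounded for $N=3$.

*Proof.* The error $\varepsilon=-\beta z_3(b,0)$ disconnects the oscillator from the input, so Lemma 1 gives $L_\star\le\beta$. For $b=e_1$, Lemma 2(b) with $v=(1,iM,0)$ and $\zeta=e^{i\alpha}$ gives $L_{\rm LMI}\le\beta/\sqrt{1+M^2}$. It remains to prove (5) for $d=5$ and $L=\beta/4$.

*Step 1: an inequality on the circle.* Put $R=e^{\alpha J}$ and $W=\operatorname{diag}(1,M^{-2})$, so that $RWR^\top=W$. Write
$$\hat p=(p_1,p_2),\qquad\kappa=\hat p^\top W\hat p,\qquad\dot p=-J^\top\hat p=(-p_2/M,\ Mp_1).$$
We choose a quadratic form $w(\hat p)$, a symmetric matrix $W_1$, a vector $v\in\mathbb R^2$ and $\chi\in\{1,p_1^4\}$ such that
$$\Gamma=\kappa\,\nabla w^\top(I-\hat p\hat p^\top)\dot p+2\hat p^\top W_1\dot p+\chi\Big(2(b^\top\hat p)(v^\top\hat p)-\tfrac14(v^\top\hat p)^2-\tfrac14\Big)$$
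is positive for $\|\hat p\|=1$.

Suppose first that $b_1^2+M^2b_2^2>(1+M^2)/16$. Take $w=0$, $\chi=1$ and $v=4b$. The form $4(b^\top\hat p)^2-\frac14\|\hat p\|^2$ has positive mean along the orbit $(\cos\theta,M\sin\theta)$. Every quadratic form with zero mean along this orbit can be written as $2\hat p^\top W_1\dot p$. Thus $W_1$ can be chosen so that $\Gamma$ is a positive multiple of $\kappa$ on the circle.

Otherwise, $M^2\ge15$, $|b_2|<1/4$ and $b_1>7/8$. Take $w=-\frac3{4M}p_1p_2$, $W_1=0$, $\chi=p_1^4$ and $v=e_1$. With $X=p_1^2$, we have on the circle
$$\Gamma\ge\tfrac34\kappa^2(1-2X)+\tfrac12X^2(3X-1)=\tfrac14X^2+\tfrac34(\kappa^2-X^2)(1-2X).$$
This is positive for $X\le\frac12$, since $\kappa>X$. For $X\ge\frac12$, use $\kappa^2-X^2\le2(1-X)/M^2$ and $(1-X)(2X-1)\le\frac18$. These give $\Gamma\ge\frac1{16}-\frac3{16M^2}>0$.

In both cases, fix $\delta>0$ with $\Gamma\ge3\delta$ on the circle. The polynomial $\Gamma-3\delta$ is even and has degree at most six. We homogenize it and use that non-negative binary forms are sums of squares. Since $1-\|\hat p\|^2=p_3^2$ on $\mathbb S$,
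$$\Gamma-3\delta=(\text{sum of squares of cubics})+p_3^2\cdot(\text{polynomial of degree}\le4).\tag{11}$$

*Step 2: the certificate.* Write $\bar p=(a,\beta s)$ and $\bar q=(a',\beta t)$ with $a,a'\in\mathbb R^2$, and put $r=R^\top a'-a$. Define $Z,Y,\tau$ by
$$\xi Z=(Z_a,\ Z_s/\beta),\qquad\xi Y=-\alpha^3\chi\,v^\top a/\beta,\qquad\tau=\alpha^3(\tfrac14\chi+\delta),$$
$$Z_a=(1+\alpha^2w)Wa+\alpha^2W_1a-\alpha^3\chi s\,v,\qquad Z_s=\alpha^4s-\alpha^3\chi\,v^\top a .$$
Their degrees are at most five. Let $w',\chi'$ be the values of $w,\chi$ at $q$. Substituting and using $a'^\top Wa'=(a+r)^\top W(a+r)$ gives
$$\begin{aligned}\mathcal S={}&r^\top Wr+\alpha^4(s^2+t^2)\\
&+\alpha^2(w'-w)\,a'^\top Wa'+\alpha^2(a'^\top W_1a'-a^\top W_1a)\\
&+\alpha^3\big[\chi\,v^\top a\,(2b^\top a'+\tfrac12\rho_3)+(\tfrac14\chi+\delta)(\|\rho\|^2-\eta^2)\big]\\
&+2\alpha^3t\,v^\top(\chi a-\chi'a')\\
&+\alpha^2w\,r^\top Wr-2\alpha^2r^\top W_1a+2\alpha^3\chi s\,v^\top r-\alpha^4s(2b^\top a'+\tfrac12\rho_3)-\tfrac\beta2\begin{bmatrix}\rho_1&\rho_2\end{bmatrix}Z_a .\end{aligned}\tag{12}$$

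*Step 3: the remainder.* Collect the following linear forms of degree one:
$$\psi=(r,\ \alpha^{3/2}a,\ \alpha^{3/2}\xi,\ \alpha^{3/2}\rho,\ \alpha^2s,\ \alpha^2t).$$
Call $\sum_{i,j}w_{ij}\psi_i\psi_j$ *negligible* if $\deg w_{ij}\le8$ and $|w_{ij}|_1=O(\alpha^{1/2})$, uniformly in $\beta\le\alpha^4$. By Lemma 3(a), a negligible term is $\succeq_5-O(\alpha^{1/2})\|\psi\|^2$.

Let $\Delta=\bar q-\bar p$. Since $a'=R^{-\top}(a+r)$, the quantities below are linear combinations of the entries of $\psi$, with constant coefficients of the stated orders.

| Quantity | Order |
|---|---|
| $r$ and $\Delta-\alpha\xi(\dot p,0)$ | $1$ |
| $\Delta$ | $\alpha^{-1/2}$ |
| $a,\ a',\ \xi,\ \rho$ | $\alpha^{-3/2}$ |
| $s,\ t$ | $\alpha^{-2}$ |

With $q_\perp=q-(p^\top q)p$, the following identities hold for $p,q\in\mathbb S$:
$$\begin{aligned}\xi q_\perp&=(p^\top q)\Delta-(p^\top\Delta)q,\\
\xi(qq^\top-pp^\top)&=\xi q_\perp q^\top+p\Delta^\top(I-qq^\top),\\
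\xi^2(w'-w)&=\xi\nabla w^\top(I-pp^\top)\Delta-(q^\top\Delta)\nabla w^\top\xi q_\perp+w(\xi q_\perp)-\|\xi q_\perp\|^2w .\end{aligned}$$
Here $w$ is regarded as a quadratic form on $\mathbb R^3$. The first two identities follow by substituting $\Delta$. For the third, expand $w'$ using $q=(p^\top q)p+q_\perp$, and use $\xi p^\top q=\eta-q^\top\Delta$ and $\eta q_\perp=(I-pp^\top)\Delta$.

Consequently, $\xi(w'-w)$ and $\xi(\chi'-\chi)$ are linear in $\Delta$, with coefficients of degrees at most three and five. The last three terms of the third identity are quadratic in $\Delta$, with coefficients of degree at most six.

Write $a'=\xi\hat p+\hat\Delta$ with $\hat\Delta=(\Delta_1,\Delta_2)$. Up to negligible terms, the lines of (12) simplify as follows.

- In the second line, expand $a'^\top Wa'=\xi^2\kappa+2\xi\hat p^\top W\hat\Delta+\hat\Delta^\top W\hat\Delta$, and likewise for $W_1$. Terms quadratic in $\Delta$ are negligible. In the others, $\Delta$ may be replaced by $\alpha\xi(\dot p,0)$. This leaves $\alpha^3\xi^2$ times the first two terms of $\Gamma$.
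- In the third line, $a'$ may be replaced by $a$, and $\eta^2=\xi^2+2\xi p^\top\Delta+\|\Delta\|^2$ by $\xi^2$.
- The fourth line is negligible, because $\chi'a'-\chi a=\chi'\hat\Delta+\hat p\,\xi(\chi'-\chi)$.
- The fifth line is negligible by the table.

Completing the square in $\rho_3$, we find that $\mathcal S$ equals
$$r^\top Wr+\alpha^4(s^2+t^2)+\alpha^3\Big[\xi^2(\Gamma-\delta)+\delta\|\rho\|^2+\tfrac14\chi\big(\rho_1^2+\rho_2^2+(\rho_3+v^\top a)^2\big)\Big]$$
plus negligible terms. Now insert (11). Its last term contributes a negligible amount, since $\xi^2p_3^2=\beta^2s^2$. Using $\xi^2\succeq_1\|a\|^2$, we obtain
$$\mathcal S\succeq_5\big(\min\{M^{-2},\delta\}-O(\alpha^{1/2})\big)\|\psi\|^2 .$$
The form $\|\psi\|^2$ is positive definite in $(\bar q,\rho,\bar p)$. Thus (5) holds for small $\alpha$. ∎

No smooth feedback matches this margin, regardless of the Lyapunov function used to certify it.

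**Proposition 9.** There is an absolute constant $C$ such that, for (10) with $b=e_1$, $\beta>0$ and $0<\alpha\le\frac12$, no smooth feedback tolerates more than $C\beta/M$.

*Proof.* Let a smooth feedback with gradient $K$ tolerate some $L'>L$. By Lemma 1, all solutions of
$$z_{k+1}=(A_K+\delta_kLe_2e_3^\top)z_k,\qquad|\delta_k|\le1,\tag{13}$$
converge to zero. Write $G(\lambda)=Le_3^\top(\lambda I-A_K)^{-1}e_2=n(\lambda)/m(\lambda)$, where $m=\det(\lambda I-A_K)$ and $\deg n\le1$. The vector $v=(1,iM,0)$ satisfies $v^\top(e^{i\alpha}I-A_K)=-\beta e_3^\top$. Hence $G(e^{i\alpha})=-i\Lambda$ with $\Lambda=ML/\beta$.

Assume $\Lambda\ge13$ and put $G_3=G(e^{3i\alpha})$. With $\theta=\alpha k+\pi/2$, the input $\cos\theta-\cos3\theta-\Lambda^{-1}\operatorname{Re}(G_3)\sin\theta$ to $G$ has the steady-state output
$$\Lambda\sin\theta+\operatorname{Re}\big(G_3(\cos\theta-e^{3i\theta})\big).$$
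We have $|\cos\theta-e^{3i\theta}|\le|\sin\theta|+|\sin2\theta|\le3|\sin\theta|$. If $|G_3|\le\Lambda/4$, the input has modulus at most $\frac{13}4|\sin\theta|$ and the output has at least this modulus. This would be a non-convergent solution of (13). Therefore $|m|\le4|n|/\Lambda$ on $\mathcal N=\{e^{\pm i\alpha},e^{\pm3i\alpha}\}$.

Constant sequences $\delta_k$ show that $|n|<|m|$ on $\mathcal N'=\{1,1+\alpha\}$. All distances between these six points are comparable to $\alpha$. Lagrange interpolation of the cubic $m$ on $\mathcal N$ and of the affine $n$ on $\mathcal N'$ thus gives absolute constants $C_1,C_2$ with
$$\max_{\mathcal N'}|n|<\max_{\mathcal N'}|m|\le C_1\max_{\mathcal N}|m|\le\frac{4C_1}\Lambda\max_{\mathcal N}|n|\le\frac{4C_1C_2}\Lambda\max_{\mathcal N'}|n| .$$
Hence $\Lambda\le\max\{13,4C_1C_2\}$. ∎

## 5. Example

We verify the hypotheses of Theorem 7 exactly for one system. Let $B_0=e_3$, $L=1/13$, $y=0$, $\tau=1$ and
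$$A=\frac1{338}\begin{bmatrix}156&492&-36\\-156&164&-12\\-468&0&169\end{bmatrix},\qquad P=\begin{bmatrix}13&0&0\\0&5&12\\0&12&81\end{bmatrix}.$$
Then $I\prec P\prec L^{-2}I$ and
$$P-I-A(P^{-1}-L^2I)^{-1}A^\top=\operatorname{diag}(0,0,\nu),\qquad 13<\nu<14.$$
Thus (3) holds non-strictly with rank defect two. The kernel of $D$ is the plane $p_3=0$. On it, $L\|Pp\|=\|p\|$, and $F$ acts as $\frac12\begin{bmatrix}1&1\\-3&1\end{bmatrix}$, with eigenvalues $e^{\pm i\pi/3}$. Lemma 2, with $v$ an eigenvector of this map, gives $L_{\rm LMI}=1/13$.

A common zero of the $\varphi_j$ would lie in this plane and annihilate both
$$\|Fp\|^2-\|p\|^2=\tfrac12(3p_1+p_2)(p_1-p_2)\quad\text{and}\quad\|F^2p\|^2-\|p\|^2=\tfrac12(3p_1-p_2)(p_1+p_2).$$
This is impossible for $p\neq0$, so Theorem 7 gives $L_3>1/13$. By Lemma 2(a), no smooth feedback with a quadratic Lyapunov function exceeds $1/13$.

## 6. Conclusion

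We extended the LMI design for error-affected bilinear Koopman surrogates to an SDP with polynomial co-state maps. At fixed degree, both the design and the evaluation of the controller are SDPs of polynomial size. Under Assumption 2 and a rank condition, degree three improves the error margin whenever improvement is possible. On the class (10), with small $\alpha$ and $\beta\le\alpha^4$, degree five is within a factor four of optimal and outperforms every smooth feedback by an unbounded factor.

The SDPs are much larger than the original LMI, and the additional margin is certified on a region that may be small. We prove neither a version of Theorem 7 without Assumption 2 nor a constant-factor guarantee for general systems.
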